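# Adjoint Sensitivities of Stalled Fixed Point Iterations

Claude

*Autonomous unpublished manuscript*

### Near-Optimal Cost for Lipschitz Residuals with an Error Bound

**Abstract.** When a steady-state solver stalls, design sensitivities are usually computed by linearizing either the residual at the last state or the iteration itself. We show that both can have the wrong sign at almost every design, even when the residual is arbitrarily small and the steady solution is unique and well conditioned. We then construct a randomized adjoint method that needs neither a contractive iteration nor an invertible Jacobian. It assumes that, over a ball of designs, the residual is Lipschitz, the solver reaches a known residual level, and the residual bounds the distance to an affine function of the design up to that level. For $n$ unknowns and condition number $\kappa$, it recovers the sensitivity along that affine function with $O(\kappa^2\log(1/\gamma)\log(\kappa n/\gamma))$ solver runs and $O(\kappa^2\gamma^{-2}\log(1/\gamma))$ transposed Jacobian products, for any number $p$ of design variables. With exact products, its root mean square error is at most $\gamma$ plus a floor, which is $O(\kappa\log(\kappa n/\gamma))$ times the error bound for finite differences in all $p$ variables. For small $\gamma$ above this floor, we prove that $\min\{p,\kappa^2/\gamma^2\}$ calls to the solver and the Jacobian are necessary and sufficient in the worst case, up to logarithmic factors. Deterministic methods need at least $p$ calls.

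## 1 Introduction

Adjoint methods make aerodynamic design affordable because their cost does not grow with the number of design variables. They are derived at a solution of the discretized equations, and many simulations never reach one. The residual falls by several orders of magnitude and then oscillates, often because a limiter keeps switching [19]. Sensitivities computed at such a state can depend strongly on where the run was stopped, even when the output hardly moves [12].

Padway and Mavriplis [17] address this with the pseudo-time accurate adjoint, which linearizes the solution process. For a contractive iteration they estimate the difference between an approximate and an exact linearization in terms of the residual. This leaves open the question that matters for design. Does the linearization of a stalled solver predict how the output changes, and if it does not, can the correct sensitivity still be obtained at a cost independent of the number of design variables?

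Existing results need structure that a stalled solver may lack. The theory of differentiated iterations assumes contractivity, in both the smooth case [7] and the nonsmooth case [5, 9]. Nonsmooth implicit differentiation assumes that all generalized Jacobians at the solution are invertible [3], and the recent adjoint theory of [4] starts from a primal–dual solution. Windowing [13] and shadowing [20] are designed for periodic and hyperbolic dynamics. Ensemble adjoints [14] average linearizations of entire runs, which can grow exponentially with the length of the run. Finite differences tolerate noisy outputs [1, 15], but need a number of runs proportional to the number of design variables.

This paper answers both parts of the question for stalls of small amplitude. An explicit example shows that the exact linearization of the solver can converge to a sensitivity of the wrong sign. Our main result, Proposition 1, shows that the correct sensitivity can nevertheless be recovered, down to a floor set by the stall, at a cost independent of the number of design variables. The residual must be Lipschitz, and a small residual must imply that the state is close to an affine function of the design; Corollary 1 extends this to smooth solution branches. Of the solver we require only that it reach a given residual level at all nearby designs. It may be discontinuous or chaotic, and it is never differentiated. Proposition 2 shows that the resulting cost, or that of finite differences if smaller, is optimal up to logarithmic factors.

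The method linearizes the residual about non-stationary points that are chosen for the purpose. Several of its ingredients are known. Under an error bound, normals to a solution set are generated by subgradients of the residual norm [11]. Combining gradients from nearby points is the idea of gradient sampling [6], and sampling on a segment to obtain a correlated gradient is used in [21]. Averaging over a ball is randomized smoothing [8]. The difficulty particular to a stalled solver is that the smoothing must follow the solution manifold, while the solver supplies only inaccurate points whose errors are correlated with the design. We remove this correlation by combining stalled states with geometrically decreasing weights. To our knowledge this construction, the resulting adjoint method and the matching bounds on its cost are new.

Section 2 states the assumptions and reviews the standard methods. Section 3 develops the new adjoint, and Section 4 bounds its error. Section 5 proves the lower bounds. Section 6 gives the example with the wrong sign and specializes the method to a single nearly converged state.

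## 2 Background and Assumptions

### 2.1 Governing Equations and Solver

The discretized equations and a typical solver are

$$R(u,D)=0,\qquad u^{k+1}=N(u^k,D)=u^k+A(u^k,D)R(u^k,D), \tag{1}$$

where $u\in\mathbb R^n$ is the state, $D\in\mathbb R^p$ is the design, and the operator $A$ defines the solver. We write $S(D)$ for the state returned at termination. All norms are 2-norms, and the current design is $D=0$.

### 2.2 Assumptions on the Stall

Let $\Omega$ be the ball $\|D\|\le\delta$. We suppose that the states follow an unknown affine *trend*

$$\bar u(D)=\bar u(0)+XD,\qquad \|X\|\le 1 .$$

The bound on $X$ fixes the scaling of the design variables. Given known constants $K\ge\mu>0$ and $\epsilon>0$, define

$$\kappa=\frac K\mu,\qquad \beta=\frac\epsilon\mu,\qquad \zeta=\frac{\beta\sqrt p}{\delta},\qquad \mathcal T=\{(u,D):D\in\Omega,\ \|u-\bar u(D)\|\le24\kappa\beta\}.$$

We make three assumptions.

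- **(A1)** $R$ is $K$-Lipschitz on $\mathcal T$.
- **(A2)** $\mu\|u-\bar u(D)\|\le\|R(u,D)\|+\epsilon$ on $\mathcal T$.
- **(A3)** $S$ is measurable, and for every $D\in\Omega$ we have $(S(D),D)\in\mathcal T$ and $\|R(S(D),D)\|\le\epsilon$.

Assumption (A2) is the error bound that justifies using the residual as a measure of convergence. If the equations have a smooth solution branch, then $\bar u$ is its tangent and the term $\epsilon$ absorbs its curvature. The assumptions also allow the equations to have many solutions near $\bar u$, or none. The residual may be preconditioned before they are imposed, in which case $\kappa$ is a preconditioned condition number.

Contractivity is a special case. If $\|N(u,D)-\bar u(D)\|\le\rho\|u-\bar u(D)\|+\epsilon$ with $\rho<1$, then $u-N$ satisfies (A2) with $\mu=1-\rho$.

By (A2) and (A3), the error of the solver satisfies

$$\xi(D):=S(D)-\bar u(D),\qquad \|\xi(D)\|\le2\beta. \tag{2}$$

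We also define a measure of roughness along the trend, which the method does not need to know. Let $\nu$ be the least number such that $D\mapsto\|R(\bar u(D)+e,D)\|$ is $\nu K$-Lipschitz on $\Omega$ for all $\|e\|\le24\kappa\beta$. By (A1), $\nu\le\sqrt2$.

### 2.3 A Review of Adjoint and Finite-Difference Sensitivities

For an objective $L(u,D)$, the sensitivity along the trend is

$$\frac{dL}{dD}=\frac{\partial L}{\partial D}+c^TX,\qquad c=\left[\frac{\partial L}{\partial u}\right]^T.$$

If $L$ has a Lipschitz gradient, evaluating its partial derivatives at $S(0)$ changes them by $O(\beta)$. The task is therefore to compute $X^Tc$ for a given $c$, and we normalize $\|c\|=1$.

Central differences of $c^TS$ with step $\delta$ use $2p$ solver runs. By (2), each component has error at most $2\beta/\delta$, so the total error is at most $2\zeta$.

The steady-state adjoint instead chooses one state and computes

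$$c+\left[\frac{\partial R}{\partial u}\right]^T\Lambda=0,\qquad G=\left[\frac{\partial R}{\partial D}\right]^T\Lambda. \tag{3}$$

The pseudo-time accurate adjoint computes $(du^k/dD)^Tc$ by a reverse sweep through (1), possibly averaged over $k$. Neither is controlled by (A1)–(A3), since a function of small amplitude can have derivatives of order one.

## 3 Development of the Steered Adjoint

### 3.1 An Adjoint Equation with Several Linearization Points

We replace (3) by

$$c+\sum_i\left[\frac{\partial R}{\partial u}(x_i)\right]^T\Lambda_i\approx0,\qquad G=\sum_i\left[\frac{\partial R}{\partial D}(x_i)\right]^T\Lambda_i, \tag{4}$$

where the points $x_i=(u_i,D_i)$ are called *probes*. The left side of the first relation is the adjoint residual. We call the method *steered* because each probe is displaced in the direction of the current adjoint residual.

Each multiplier will be a multiple of the nonlinear residual at its probe. Set

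$$\tau=16K\beta,\qquad s=20\kappa\beta,\qquad \phi(u,D)=\min\{\|R(u,D)\|,\tau\},$$

and let $R'$ be the Jacobian with respect to $(u,D)$. A Lipschitz function is differentiable almost everywhere, and its gradient vanishes almost everywhere on each level set. Hence, almost everywhere in $\mathcal T$,

$$\nabla\phi=\begin{cases}R'^{\,T}R/\|R\|,&0<\|R\|<\tau,\\ 0,&\text{otherwise.}\end{cases} \tag{5}$$

Evaluating (5) takes one residual and at most one transposed Jacobian product.

### 3.2 The Adjoint Recurrence

Choose positive integers $m$, $b$ and $J$. Compute $S(0)$, and set $r_0=c$ and $G_0=0$. For $k=0,\dots,m-1$, perform the following steps with fresh independent random variables. If $r_k=0$, the remaining steps change nothing and are skipped.

1. For each level $j=1,\dots,J$, draw eight designs uniformly from $\Omega$ and run the solver at them. These $8J$ runs form the *pool*.

2. Form $b$ probes. For each probe, select one of the eight designs uniformly at every level and call it $z_j$. Draw $w$ uniformly from the unit ball of $\mathbb R^n$ and $\theta$ uniformly from $[0,1]$. With $\hat r=r_k/\|r_k\|$, the probe is
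$$D=\sum_{j=1}^J2^{-j}z_j,\qquad u=2^{-J}S(0)+\sum_{j=1}^J2^{-j}S(z_j)+\beta w+s\theta\hat r. \tag{6}$$

3. Let $(y_k^u,y_k^D)$ be the state and design parts of the average of (5) over the probes. Update
$$\alpha_k=\frac{\mu\|r_k\|}{8K^2},\qquad r_{k+1}=r_k-\alpha_ky_k^u,\qquad G_{k+1}=G_k-\alpha_ky_k^D. \tag{7}$$

The output is $G_m$, which has the form (4) with adjoint residual $r_m$. The method uses $1+8Jm$ solver runs and $mb$ evaluations of (5). The solver runs do not depend on $c$, so they can be made in parallel and shared among objectives. No pseudo-time history is stored.

### 3.3 Approximate Linearization

We allow $R'$ in (5) to be replaced by an approximation satisfying

$$\|\widetilde{R'}-R'\|\le\eta\mu,\qquad 0\le\eta\le\tfrac14, \tag{8}$$

at the probes with $0<\|R\|<\tau$. The error may depend in any way on the random variables drawn so far. Exact linearization is the case $\eta=0$.

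## 4 General Sensitivity Error Proof for the Steered Adjoint

Throughout this section we assume (A1)–(A3) and (8).

### 4.1 An Identity for the Error

We measure the state from the trend by setting

$$e=u-\bar u(D),\qquad f(e,D)=\phi(\bar u(D)+e,D).$$

The function $f$ takes values in $[0,\tau]$. It is $K$-Lipschitz in $e$ and $\nu K$-Lipschitz in $D$. We define each of its two partial gradients to be zero where it does not exist.

The weights in (6) sum to one and $\bar u$ is affine, so a probe has

$$e=e^\circ+s\theta\hat r,\qquad e^\circ=2^{-J}\xi(0)+\sum_{j=1}^J2^{-j}\xi(z_j)+\beta w,\qquad\|e^\circ\|\le3\beta. \tag{9}$$

Every probe therefore lies in $\mathcal T$, and this remains true if some of the terms $\xi$ are deleted.

Given the earlier steps, the designs $z_1,\dots,z_J$ of a single probe are independent and uniform on $\Omega$. The probe has a density in $\mathbb R^{n+p}$, because of $z_1$ and $w$. Thus, with probability one, (5) holds at the probe and

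$$\nabla_ef=\nabla_u\phi,\qquad g:=\nabla_Df=X^T\nabla_u\phi+\nabla_D\phi .$$

Let $\bar g_k$ be the average of $g$ over the probes of step $k$. By (8),

$$X^Ty_k^u+y_k^D=\bar g_k+\Delta_k,\qquad \|\Delta_k\|\le\sqrt2\,\eta\mu.$$

By (7), step $k$ changes $G_k+X^Tr_k$ by $-\alpha_k(\bar g_k+\Delta_k)$. Summing over the steps gives

$$G_m-X^Tc=-X^Tr_m-\sum_{k<m}\alpha_k(\bar g_k+\Delta_k). \tag{10}$$

It remains to show that $r_k$ decays and that the vectors $g$ nearly cancel. In Sections 4.2–4.4, expectations over the variables of one step are conditional on all earlier steps.

### 4.2 Convergence of the Adjoint Residual

Consider the segment in (9) as $\theta$ runs from $0$ to $1$. At its start we compare with the state $S(D)$, using (A1), (A3) and (2):

$$f(e^\circ,D)\le\epsilon+K\|e^\circ-\xi(D)\|\le6K\beta .$$

At its end, (A2) gives $\|R\|\ge\mu(s-3\beta)-\epsilon\ge16K\beta$, so $f=\tau$. By Fubini's theorem, for almost every $w$ the function $f(\cdot,D)$ is differentiable at almost every point of the segment. Integration in $\theta$ gives

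$$\mathbb E\langle\hat r,\nabla_ef\rangle=\frac{\mathbb E[f(e^\circ+s\hat r,D)-f(e^\circ,D)]}{s}\ge\frac{10K\beta}{20\kappa\beta}=\frac\mu2 .$$

This inequality takes the place of invertibility of the Jacobian. Together with (8), it gives $\mathbb E\langle\hat r,y_k^u\rangle\ge\mu/4$. We also have $\|y_k^u\|^2\le(5K/4)^2\le2K^2$. Therefore

$$\mathbb E\|r_{k+1}\|^2\le\|r_k\|^2-\tfrac12\alpha_k\mu\|r_k\|+2\alpha_k^2K^2=\left(1-\frac1{32\kappa^2}\right)\|r_k\|^2 .$$

Write $\|Y\|_{\rm rms}=(\mathbb E\|Y\|^2)^{1/2}$, with the expectation taken over all steps. Using $\sqrt{1-t}\le1-t/2$ and summing geometric series, we obtain

$$\|r_m\|_{\rm rms}\le \exp\left(-\frac{m}{64\kappa^2}\right),\qquad\sum_k\|\alpha_k\|_{\rm rms}\le\frac8\mu,\qquad\sum_k\|\alpha_k\|_{\rm rms}^2\le\frac1{2K^2}. \tag{11}$$

### 4.3 Cancellation of the Solver Errors

We need two averaging inequalities. Let $z$ be uniform on a ball of radius $\rho$ in $\mathbb R^d$. For a scalar Lipschitz function $\psi$,

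$$\|\mathbb E\nabla\psi(z)\|\le\frac{\sqrt d}{\rho}\sup|\psi|. \tag{12}$$

Indeed, the divergence theorem gives $\mathbb E\nabla\psi=(d/\rho)\mathbb E[\psi\,\omega]$, where the second mean is over the boundary and $\omega$ is the outward normal. For each unit vector $v$ we have $\mathbb E|\omega\cdot v|\le d^{-1/2}$, which proves (12).

Integrating (12) along a translation by a vector $v$ shows that the densities of $z$ and $z+v$ differ by at most $\sqrt d\,\|v\|/\rho$ in $L^1$. Hence every bounded measurable vector function $\Psi$ satisfies

$$\|\mathbb E\Psi(z+v)-\mathbb E\Psi(z)\|\le\frac{\sqrt d\,\|v\|}{\rho}\sup\|\Psi\|. \tag{13}$$

If $e$ were independent of $D$, inequality (12) would show at once that $g$ has a small mean. However, $e$ depends on the designs through $\xi$, which has no regularity. We remove this dependence one level at a time. The solver error at each level is averaged out by the design at the next level, and the last error is averaged out by $w$.

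For later use we do this with some levels held fixed. Let $T\subset\{1,\dots,J\}$, and let $j_1<\dots<j_q$ be the levels outside $T$. Put $j_0=0$, $j_{q+1}=J+1$ and $d_i=j_{i+1}-j_i$. Suppose first that $q\ge1$. For $0\le i\le q$, let $e_i$ be the vector $e$ of (9) with the terms $2^{-j}\xi(z_j)$ deleted for $j=j_{i+1},\dots,j_q$. The design $D$ is left unchanged. Define

$$E_i=\mathbb E\big[\nabla_Df(e_i,D)\ \big|\ z_j,\ j\in T\big].$$

Since $e_q=e$, the vector to be estimated is $E_q$.

To bound $E_0$, fix every variable except $z_{j_1}$. Then $e_0$ is fixed, and $D$ is uniform on a ball of radius $2^{-j_1}\delta$ inside $\Omega$. Applying (12) to $f(e_0,\cdot)-\tau/2$ gives

$$\|E_0\|\le8K\zeta\,2^{d_0}.$$

For $1\le i<q$, fix every variable except $z_{j_{i+1}}$. Both $e_i$ and $e_{i-1}$ are then fixed. By (2), the function $f(e_i,\cdot)-f(e_{i-1},\cdot)$ is bounded by $2K\beta\,2^{-j_i}$. The design is uniform on a ball of radius $2^{-j_{i+1}}\delta$, so (12) gives

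$$\|E_i-E_{i-1}\|\le2K\zeta\,2^{d_i}.$$

Finally, fix every variable except $w$. The vectors $e_q$ and $e_{q-1}$ are uniform on balls of radius $\beta$ whose centers are at most $2\beta\,2^{-j_q}$ apart. Since $\|\nabla_Df\|\le\nu K$, inequality (13) gives

$$\|E_q-E_{q-1}\|\le\nu K\sqrt n\,2^{1-j_q}=\nu K\sqrt n\,2^{d_q-J}.$$

Adding these bounds, we obtain

$$\big\|\mathbb E[g\mid z_j,\ j\in T]\big\|\le K\Big(8\zeta\,2^{d_0}+2\zeta\sum_{i=1}^{q-1}2^{d_i}+\nu\sqrt n\,2^{d_q-J}\Big). \tag{14}$$

This also holds for $q=0$, since the last term is then at least $\nu K$. The number of unknowns appears only in the product $\sqrt n\,2^{-J}$, so logarithmically many levels suffice.

### 4.4 Reuse of the Solver Runs

The probes of one step share a pool. Given the pool they are independent, with a common mean $g^{\rm pool}=\mathbb E[g\mid\text{pool}]$. We estimate this mean by the second-moment computation used for U-statistics [10].

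Let $g$ and $g'$ come from two probes drawn independently from the same pool, so that $\mathbb E\|g^{\rm pool}\|^2=\mathbb E\langle g,g'\rangle$. Let $T$ be the set of levels at which they select the same member of the pool. Each level belongs to $T$ independently with probability $1/8$. Given $T$ and the shared designs, the two probes are independent and have the conditional law of Section 4.3. Thus $\mathbb E\|g^{\rm pool}\|^2$ is at most the mean over $T$ of the square of the right side of (14).

Start from any fixed position and move in either direction to the next level outside $T$, stopping at $0$ or $J+1$. The distance traveled is stochastically dominated by a variable $d$ with

$$\mathbb P(d=i)=\tfrac78\,8^{1-i}\quad(i\ge1),\qquad\mathbb E\,4^d=7 .$$

The gaps $d_0$ and $d_q$ are distances of this kind, measured from $0$ and from $J+1$. The middle sum in (14) is at most the sum of $J-1$ corresponding terms, one for each starting position $1,\dots,J-1$. Minkowski's inequality, with $\sqrt7<3$, and the trivial bound $\|g\|\le\nu K$ now give

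$$\big(\mathbb E\|g^{\rm pool}\|^2\big)^{1/2}\le K\Theta,\qquad\Theta=\min\big\{\nu,\ 6(J+3)\zeta+3\nu\sqrt n\,2^{-J}\big\}. \tag{15}$$

This bound holds for every direction $\hat r$.

### 4.5 The Accumulated Error

In (10), write $\bar g_k=g_k^{\rm pool}+(\bar g_k-g_k^{\rm pool})$. The step length $\alpha_k$ is determined before the pool is drawn. By (11) and (15),

$$\Big\|\sum_k\alpha_kg_k^{\rm pool}\Big\|_{\rm rms}\le8\kappa\Theta,\qquad\Big\|\sum_k\alpha_k\Delta_k\Big\|_{\rm rms}\le8\sqrt2\,\eta\le12\eta .$$

Given the earlier steps and the current pool, $\bar g_k-g_k^{\rm pool}$ has mean zero and mean square at most $\nu^2K^2/b$. The terms $\alpha_k(\bar g_k-g_k^{\rm pool})$ are therefore orthogonal, and (11) gives

$$\Big\|\sum_k\alpha_k(\bar g_k-g_k^{\rm pool})\Big\|_{\rm rms}^2\le\frac{\nu^2K^2}{b}\cdot\frac1{2K^2}=\frac{\nu^2}{2b}.$$

Substituting these estimates and (11) into (10) proves the first inequality below. The second follows from $\nu\le\sqrt2$, since the choices (17) make each of the three adjustable terms at most $\gamma/3$.

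**Proposition 1.** *Assume (A1)–(A3), $\|X\|\le1$, $\|c\|=1$ and (8). For all positive integers $m$, $b$ and $J$, the steered adjoint satisfies*

$$\|G_m-X^Tc\|_{\rm rms}\le \exp\left(-\frac{m}{64\kappa^2}\right)+\frac{\nu}{\sqrt{2b}}+8\kappa\min\big\{\nu,\ 6(J+3)\zeta+3\nu\sqrt n\,2^{-J}\big\}+12\eta. \tag{16}$$

*In particular, let $0<\gamma\le1/2$ and choose*

$$m=\lceil64\kappa^2\ln(3/\gamma)\rceil,\qquad b=\lceil9/\gamma^2\rceil,\qquad J=\lceil\log_2(102\kappa\sqrt n/\gamma)\rceil. \tag{17}$$

*Then*

$$\|G_m-X^Tc\|_{\rm rms}\le\gamma+48\kappa(J+3)\zeta+12\eta. \tag{18}$$

*The method uses $O(\kappa^2\log(1/\gamma)\log(\kappa n/\gamma))$ solver runs and $O(\kappa^2\gamma^{-2}\log(1/\gamma))$ residual evaluations and transposed Jacobian products. Neither count depends on $p$, $\epsilon$ or $\delta$.*

For a curved solution branch with curvature bound $M$, the choice $\delta=\sqrt{\beta/M}$ keeps the branch within $\beta/2$ of its tangent on $\Omega$. This adds $\epsilon/2$ to the error bound and gives the first corollary.

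**Corollary 1.** *Suppose that $\|u^*(D)-u^*(0)-XD\|\le M\|D\|^2/2$, with $M>0$ and $\|X\|\le1$. Take $\bar u(D)=u^*(0)+XD$ and $\delta=\sqrt{\beta/M}$. Assume (A1), (A3), (8), and $\mu\|u-u^*(D)\|\le\|R\|+\epsilon/2$ on $\mathcal T$. Then, for $\|c\|=1$ and the choices (17),*

$$\|G_m-X^Tc\|_{\rm rms}\le\gamma+48\kappa(J+3)\sqrt{pM\epsilon/\mu}+12\eta .$$

*The branch $u^*$ may be unstable for the solver.*

The approximate linearizations of [17] treat $R$ exactly and approximate the derivative of $A$, so their error is proportional to the residual. Only probes with residual below $\tau$ contribute to (5), which gives the second corollary.

**Corollary 2.** *Suppose that the increment $H=AR$ satisfies (A1)–(A3) and is used in place of $R$. If $\|\widetilde{H'}-H'\|\le C_A\|H\|$ and $16C_A\kappa\beta\le1/4$, then Proposition 1 holds with $\eta=16C_A\kappa\beta$. The approximation adds at most $192C_A\kappa\epsilon/\mu$ to the error bound.*

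## 5 General Lower Bound Proof for Sensitivity Computation

We now consider every method that knows $\mu$, $K$, $\epsilon$ and $\delta$ and makes at most $Q\ge1$ adaptively chosen *calls*. A call at $(u,D)$, with $D\in\Omega$, returns $S(D)$, $R(u,D)$ and the entire Jacobian. At a kink it returns the right partial derivatives. All other computation is free. A method is *$\gamma$-accurate* on a class of problems if, on each of them, its output satisfies $\|G-X^Tc\|\le\gamma$ with probability at least $2/3$.

Let $\kappa\ge2$ and $p\ge2$. We use scalar problems with $c=1$ and

$$R=u-F(D),\quad S=F,\quad|F(D)-a\cdot D|\le\epsilon,\quad\|a\|\le1,\quad\operatorname{Lip}F\le\kappa/2. \tag{19}$$

They satisfy (A1)–(A3) with $\mu=1$, $K=\kappa$ and $X^Tc=a$. Appending equations $u_i=0$ gives the same problems for any $n$. The solver is one step of $N=u-R$, so linearizing it provides nothing beyond what a call returns.

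### 5.1 Randomization and the Accuracy Floor

The first two bounds use the standard device of hiding a direction from the queries [16, 18]. For $\|a\|\le1$, let

$$F_a(D)=\operatorname{sign}(a\cdot D)\max\{|a\cdot D|-\epsilon,0\}.$$

This function satisfies (19). A call with $|a\cdot D|<\epsilon$ cannot distinguish it from $F=0$.

Run a deterministic method on $F=0$. If $Q<p$, there is a unit vector $a$ orthogonal to all the queried designs. The method returns the same output for $F_a$ and $F_{-a}$, so its error is at least $1$ on one of them.

For a randomized method, put

$$\rho=\min\{1,\zeta/\sqrt{2\ln(16Q)}\},$$

and let $a$ have independent entries $\pm\rho/\sqrt p$ with equal probabilities. Fix the method's random seed and consider its run on $F=0$. By Hoeffding's inequality, the probability that some query of this run has $|a\cdot D|\ge\epsilon$ is at most $2Q\exp(-\zeta^2/(2\rho^2))\le1/8$. Outside this event, the run on $F_a$ has the same output. If $\gamma<\rho$, that output is within $\gamma$ of at most one of $a$ and $-a$. The probability of success is thus at most $1/2+1/8=5/8$, which is less than $2/3$.

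### 5.2 The Number of Calls

Let $\gamma\le1/50$, and let $B$ be a positive integer with

$$B\ln(2B)\le\left(\frac{\kappa}{200\gamma}\right)^2. \tag{20}$$

Draw independent centered Gaussian slopes $\sigma_{ji}$ of variance $v=400\gamma^2B/p$, for $1\le j\le p$ and $i\in\mathbb Z/B\mathbb Z$. Put $h=\epsilon/(B\kappa\sqrt p)$. Let $F_j$ be the continuous function that vanishes at $0$ and has slope $\sigma_{ji}$ on $[ih,(i+1)h)$ for every integer $i$. Define

$$F(D)=\sum_jF_j(D_j),\qquad a_j=\frac1B\sum_i\sigma_{ji},\qquad\Gamma^2=\sum_j\max_i\sigma_{ji}^2 .$$

We first check that (19) usually holds. The function $F$ is $\Gamma$-Lipschitz. Each function $F_j(t)-a_jt$ has period $Bh$ and vanishes at $0$, so $|F(D)-a\cdot D|\le2Bh\sqrt p\,\Gamma$. This is at most $\epsilon$ when $\Gamma\le\kappa/2$. Since $\mathbb E\exp(\sigma_{ji}^2/(4v))=\sqrt2$, Jensen's inequality gives $\mathbb E\max_i\sigma_{ji}^2\le4v\ln(2B)$. Hence

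$$\mathbb E\,\Gamma^2\le\frac{\kappa^2}{25},\qquad\mathbb E\|a\|^2=400\gamma^2\le\frac4{25}.$$

By Markov's inequality, (19) holds with probability at least $17/25$. A $\gamma$-accurate method therefore succeeds on this random problem with probability greater than $2/5$.

Now suppose that $Q\le\frac12\min\{p,B\}$, and fix the method's random seed. Each call reveals one slope for every $j$, together with one further linear functional of the slopes, namely $F(D)$. The functionals observed at a call are determined by the earlier answers. By induction on the calls, the conditional law of the slopes is Gaussian with covariance $v\Pi$, where $\Pi$ is the orthogonal projector onto the common kernel of the observed functionals.

We can write $\Pi=\Pi_1-\Pi_2$, where $\Pi_1$ projects onto the slopes that were not revealed individually and $\Pi_2$ has rank at most $Q$. The conditional covariance of $a$ is thus a diagonal matrix with entries at least $v(B-Q)/B^2$, minus a matrix of rank at most $Q$. At least $p/2$ of its eigenvalues are consequently no smaller than

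$$\lambda=\frac v{2B}=\frac{200\gamma^2}{p}.$$

A scalar Gaussian $Z$ with any mean and with variance at least $\lambda$ satisfies $\mathbb E\exp(-tZ^2)\le(1+2t\lambda)^{-1/2}$ for $t>0$. The output $G$ is determined by the answers. Diagonalizing the conditional covariance and taking $t=p/(4\gamma^2)$, we obtain

$$\mathbb P(\|a-G\|\le\gamma)\le \exp(t\gamma^2)(1+2t\lambda)^{-p/4}=\left(\frac{\exp(1)}{101}\right)^{p/4}<\frac16 .$$

This contradicts the success probability above. Together with Section 5.1, it proves the following.

**Proposition 2.** *Let $\kappa\ge2$, $p\ge2$ and $\epsilon,\delta>0$. Suppose that a method making at most $Q$ calls is $\gamma$-accurate on the problems satisfying (A1)–(A3) with $\mu=1$, $K=\kappa$ and $\|X\|\le1$.*

1. *If the method is deterministic and $\gamma<1$, then $Q\ge p$.*
2. *In all cases, $\gamma\ge\min\{1,\zeta/\sqrt{2\ln(16Q)}\}$.*
3. *If $\gamma\le1/50$, then $Q>\frac12\min\{p,B\}$ for every positive integer $B$ satisfying (20).*

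Parts 1 and 3 hold however small $\epsilon$ is. For a matching upper bound we use either central differences, or Proposition 1 with $\gamma/4$ in place of $\gamma$. If the second term of (18) is also at most $\gamma/4$, Markov's inequality gives success with probability at least $3/4$. Scaling $R$ removes the normalization $\mu=1$.

**Corollary 3.** *There is an absolute constant $C$ with the following property. Let $\kappa\ge2$, $p\ge2$ and*

$$C\kappa\zeta\log(\kappa n/\gamma)\le\gamma\le1/50 .$$

*Then the least number of calls needed for $\gamma$-accuracy under (A1)–(A3) is $\min\{p,\kappa^2/\gamma^2\}$, up to constants and factors polylogarithmic in $\kappa$, $n$ and $1/\gamma$.*

The problems (19) use the term $\epsilon$ in (A2), but the lower bounds do not depend on this. Given such a problem, write $u=(y,w)\in\mathbb R\times\mathbb R^{n-1}$. Let $w^*$ be $\epsilon$ times a coordinate vector, put $\chi=\min\{1,2\|w-w^*\|/\epsilon\}$, and define

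$$R_1=y-a\cdot D-\chi\,(F(D)-a\cdot D),\qquad R_2=\chi\,(\|w\|+\epsilon),\qquad S(D)=(F(D),0).$$

The other components of $R$ are zero. The residual at $S(D)$ has norm $\epsilon$, and $u^*(D)=(a\cdot D,w^*)$ is an exact solution. We have $\|w-w^*\|\le R_2$ and $|y-a\cdot D|\le|R_1|+R_2$, so $\|u-u^*(D)\|\le3\|R\|$. The squared Frobenius norm of the Jacobian is at most $41+\kappa^2/4\le16\kappa^2$.

Outside the closed ball $\|w-w^*\|\le\epsilon/2$, every call can be answered using $F$ alone. These balls are disjoint for the $n-1$ choices of $w^*$. If $w^*$ is chosen uniformly and $n>32Q$, a run answered in this way meets the ball with probability at most $1/32$.

A $\gamma$-accurate method for the new problems thus solves (19) with probability at least $2/3-1/32>5/8$, which suffices for both probabilistic arguments above. A deterministic method solves (19) without fail, because some choice of $w^*$ is never met.

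**Corollary 4.** *If $n>32Q$, the three conclusions of Proposition 2, with $\zeta=\epsilon\sqrt p/\delta$, also hold for the following class. The residual is $4\kappa$-Lipschitz and has a unique solution $u^*(D)$, which is affine with derivative of norm at most one. The bound $\|u-u^*(D)\|\le3\|R\|$ holds everywhere, and the solver stops at residual $\epsilon$.*

## 6 Impact of Nonsmoothness on Sensitivity Accuracy

### 6.1 Results for a Stalled Solver with a Switch

We construct an iteration in which a small oscillation keeps a switch active. Let $u=(v,w)\in\mathbb R^2$, $D\in\mathbb R$ and $\ell=\epsilon/4$. Define a continuous staircase by

$$\sigma(t)=\min\{4t,\ell\}\quad(0\le t\le\ell),\qquad\sigma(t+\ell)=\sigma(t)+\ell,$$

so that $0\le\sigma(t)-t\le3\ell/4$. With $t=(v+D)/2$ and $\chi=\min\{1,2|w|/\ell\}$, set

$$N(u,D)=\big(t+\chi\,(\sigma(t)-t),\ \max\{-\ell,\min\{3\ell,-4w\}\}\big),\qquad R=u-N,\qquad L=2v-D. \tag{21}$$

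The components of $R$ satisfy

$$\tfrac12|v-D|\le|R_1|+\ell\chi,\qquad |w|+\ell\chi\le|R_2|.$$

Adding these inequalities shows that $\|u-u^*(D)\|\le3\|R\|$, where $u^*(D)=(D,0)$. Thus $u^*$ is the unique steady solution, and its sensitivity is $dL/dD=1$. The derivatives of $R_1$ with respect to $v$, $w$ and $D$ are bounded by $1$, $3/2$ and $2$, and that of $R_2$ is bounded by $5$. Hence $R$ is $6$-Lipschitz.

Start from $u^0=(0,3\ell)$. Then $w^k$ alternates between $3\ell$ and $-\ell$, so $\chi=1$ and

$$v^{k+1}=\sigma\big((v^k+D)/2\big).$$

This map is nondecreasing in $v$ and stays within $\ell$ of a contraction. The sequence $v^k$ is therefore monotone and bounded, and it converges to a fixed point $v^\infty$. On either side of $v^\infty$ the map has slope $0$ or $2$, so the limit is reached in finitely many steps. From then on $\|R\|=4\ell=\epsilon$.

Suppose that $(v^\infty+D)/2$ lies in a rising interval $[j\ell,j\ell+\ell/4]$. The fixed point equation then gives $v^k(D)=3j\ell-2D$ for some $k$. Since $v^k$ is nondecreasing in $D$, each pair $(j,k)$ allows at most one design. For all but countably many designs, the limit therefore lies inside a flat part of the staircase.

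At those designs $N$ is locally constant in $(u,D)$ near both stalled states, and also near their average $(v^\infty,\ell)$. Consequently $du^k/dD=0$ for all large $k$. At all three states we have $\partial R/\partial u=I$ and $\partial R/\partial D=0$.

**Proposition 3.** *For every $\epsilon>0$, the iteration (21), started from $(0,3\ell)$ and run until it stalls, satisfies (A1)–(A3) with $\mu=1/3$, $K=6$ and any $\delta$. Its unique steady solution has $dL/dD=1$. For all but countably many designs, each of the following gives $dL/dD=-1$:*

- *the steady-state adjoint at either stalled state, or at their average;*
- *the exact derivative of the solution process at every sufficiently late iteration, and hence its average over any window of such iterations.*

The linearized iteration is contractive along the stall, since $\partial N/\partial u=0$ there. A comparison with the exact derivative of the solver, which is the reference used in [17], would reveal no error. In contrast, Proposition 1 applies with $\kappa=18$, and its error floor tends to zero with $\epsilon/\delta$.

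### 6.2 Results for a Single Nearly Converged State

When $\nu$ is small, neither large batches nor additional solver runs are needed. Suppose that, on a product of open balls, $R$ is $K$-Lipschitz and has a $1$-Lipschitz solution branch $u^*$ with

$$R(u^*(D),D)=0,\qquad\mu\|u-u^*(D)\|\le\|R(u,D)\|. \tag{22}$$

Let $u^*$ be differentiable at the current design $D_0$, and let $\bar u$ be its tangent there. Suppose that one state $u_0$ in the domain is available with $\|R(u_0,D_0)\|\le\epsilon/2$.

Center $\Omega$ at $D_0$, and take $\delta=\epsilon/(2K)$ and $S\equiv u_0$. Then $\|u^*-\bar u\|\le2\delta\le\beta$ on $\Omega$, which gives (A2). We also have $\|u_0-\bar u(D)\|\le\beta$ and $\|R(u_0,D)\|\le\epsilon$ there, which gives (A3). For small $\epsilon$ the set $\mathcal T$ lies in the domain, and (16) with $b=J=1$ and $\eta=0$ gives

$$\|G_m-X^Tc\|_{\rm rms}\le \exp\left(-\frac{m}{64\kappa^2}\right)+9\kappa\nu. \tag{23}$$

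If $R$ has a Lipschitz Jacobian, then $(\partial R/\partial u)X+\partial R/\partial D$ vanishes at $(u^*(D_0),D_0)$. Since $\mathcal T$ has diameter $O(\epsilon)$, it follows that $\nu=O(\epsilon)$.

Suppose instead that $R$ is semialgebraic, as is a residual built from arithmetic operations, square roots, minima and maxima. We use the projection formula of Bolte, Daniilidis, Lewis and Shiota [2]. It states that the domain of a locally Lipschitz semialgebraic function has a finite partition into semialgebraic $C^1$ manifolds with two properties. The function is $C^1$ on each manifold, and every Clarke subgradient projects onto the tangent space as the gradient of that restriction.

Apply this to $\|R\|$. By (22), the graph of $u^*$ is its zero set and is semialgebraic. For $D_0$ outside a semialgebraic set of dimension less than $p$, the function $u^*$ is $C^1$ near $D_0$ and its graph there lies in one manifold of the partition. Since $\|R\|$ vanishes on the graph, every Clarke subgradient at $(u^*(D_0),D_0)$ is orthogonal to all vectors $(Xv,v)$.

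Every limit of nearby gradients is such a subgradient. The essential supremum of $\big\|X^T\nabla_u\|R\|+\nabla_D\|R\|\big\|$ over $\mathcal T$ therefore tends to zero with $\epsilon$, and so does $\nu$.

**Corollary 5.** *Let $R$ be $K$-Lipschitz with a $1$-Lipschitz solution branch satisfying (22), differentiable at $D_0$, and let $\|c\|=1$. For sufficiently small $\epsilon$, one state with residual at most $\epsilon/2$ and $m$ exact evaluations of (5) give the bound (23). If $R$ has a Lipschitz Jacobian, then $\nu=O(\epsilon)$. If $R$ is semialgebraic, then for every design outside a set of dimension less than $p$, the branch is differentiable and $\nu\to0$ as $\epsilon\to0$.*

This covers problems excluded by the invertibility condition of [3] and the contraction conditions of [5, 9]. For example, identify $\mathbb R^2$ with $\mathbb C$, put $z=u-D$, and let $R=z-z^3/(2|z|^2)$, with $R=0$ at $z=0$. This residual is Lipschitz and semialgebraic, and it satisfies (22) with $\mu=1/2$. However,

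$$\det\frac{\partial R}{\partial u}=\frac74-2\cos(2\arg z),$$

so the generalized Jacobian at the solution contains singular matrices at every design.

## 7 Conclusion and Future Work

We asked whether a stalled solver can provide correct sensitivities at a cost independent of the number of design variables. Linearizing the states that the solver visits does not suffice in general. For a Lipschitz residual with an error bound about an affine or smooth trend, linearizing about suitably chosen non-stationary points does suffice, down to a floor determined by the stall. The number of nonlinear solves grows only polylogarithmically with the accuracy and the number of unknowns. Above the floor, the cheaper of this method and finite differences is optimal in the number of calls, up to logarithmic factors.

Several questions remain. The floor in (18) exceeds the lower bound of Proposition 2 by a factor of $\kappa$ and logarithms, and we have not determined whether this gap or the dependence on $\log n$ can be removed. The bounds are informative only for stalls that are small in norm, so they do not address large-scale unsteadiness. The constants are conservative, and the method has not been tested in a flow solver. Its practical value will depend on preconditioning the residual well enough to keep $\kappa$ moderate, and on estimating $\mu$ and $K$ during the run.
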